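\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage[a4paper,margin=2.5cm,centering]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Universality up to the number of weights]{Universality in Deep Neural Networks up to the number of weights:\\ Initialization and finitely many gradient steps}
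\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare two networks of width $n$ and fixed depth, with a smooth activation function, whose hidden weights are initialized with a general law and with the Gaussian law. The general law has all moments finite, and its first three moments are Gaussian. We prove that, after a fixed number of gradient steps for the square loss, the predictions at any $d\le n^2$ inputs in the unit ball can be coupled with $L^2$ error $O((d/n^2)^{1/32})$ at every input. The training set may have any size, and the training may be lazy or may learn features. At initialization the third moment can be arbitrary. The range $d=o(n^2)$ is optimal: for a $\tanh$ network with two hidden layers, universality fails at $d=\delta n^2$ for every finitely supported law, while Gaussian approximation fails already at $d=n^{1+\eps}$. Our main tool is a Lindeberg principle that exchanges blocks of weights by optimal transport. It also gives a $2$-Wasserstein invariance principle for multilinear polynomials of bounded degree in the optimal range of dimensions.
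\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The weights of a wide neural network are initialized with Gaussian, uniform or binary random variables, and it is commonly expected that only their variance matters. The usual justification is that all these networks have the same infinite-width limit. However, a network of width $n$ is typically trained and tested on many more than $n$ inputs, and on such data sets the limit need not describe its law. This paper determines on how many inputs the choice of the weight distribution remains irrelevant.

Convergence of wide networks to Gaussian processes goes back to Neal \cite{Neal}. It was extended to deep networks in \cite{Lee,Matthews}, and to general weights in \cite{Hanin}. Rates for Gaussian weights can be found in \cite{BT,FHMNP}. For non-Gaussian weights, functional bounds were obtained in \cite{BGRS}, and bounds for a finite set of inputs in \cite{BR,Celli}. The constants depend on the inputs; for $d$ inputs, the one in \cite[Theorem 4]{Celli} contains a factor $d^{d+6}$.

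Our starting point is the work of Giovagnini, Kotitsas and Romito \cite{GKR}. They use the Lindeberg principle to compare a network, at one input, with the \emph{finite} network that has Gaussian weights. For them this is a step towards a $2$-Wasserstein bound on the distance from the Gaussian limit. But the comparison does not mention the limit, and one can ask whether it survives when the Gaussian approximation is false.

For trained networks, Golikov and Yang \cite{GY} proved that the empirical averages computed by a fixed smooth tensor program have limits that do not depend on the law of the weights. Related results hold for first order iterations \cite{CL,Han} and for residual networks \cite{CCM}. The finite-width fluctuations of feature-learning networks were studied by methods of physics in \cite{BP}. Statistical physics also points to $n^2$ as the relevant number of samples for the dependence of Bayesian learning on the prior \cite{Barbier}.

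We prove that universality holds simultaneously on any $o(n^2)$ inputs, that is, up to the order of the number of hidden weights. We assume a smooth activation, fixed depth, and weights with all moments finite. The result holds at initialization and, if the third moment vanishes, after any fixed number of gradient steps. Apart from bounds on the size of inputs and labels, nothing is assumed about the data, and the constants do not depend on the input dimension or on the number of training samples. In the feature-learning normalization the two trained networks agree up to $o(n^{-1/2})$, so the comparison includes their finite-width fluctuations. We deduce this from a theorem on general smooth computations of bounded depth, which may reuse the weight matrices and their transposes.

For the $\tanh$ network with two hidden layers we prove two converse statements. For binary weights, or any finitely supported law, the range $o(n^2)$ is exact. Moreover, on $n^{1+\eps}$ inputs the network can be far from \emph{every} Gaussian vector. Between these two scales the network is universal, and this cannot be explained by a central limit theorem.
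\bigskip

In \textbf{Section \ref{sec:setup}} we state the results, and in \textbf{Section \ref{sec:idea}} we outline the argument. \textbf{Section \ref{sec:blocks}} contains the blockwise Lindeberg principle and the proof of \textbf{Theorem \ref{thm:poly}}. In \textbf{Section \ref{sec:derivatives}} we estimate derivatives with respect to the weights, and in \textbf{Section \ref{sec:main}} we prove \textbf{Theorems \ref{thm:general}} and \textbf{\ref{thm:network}}. The lower bounds are proved in \textbf{Section \ref{sec:lower}}.

\section{The setup and main results}\label{sec:setup}

We call a function \textbf{smooth} if it is $C^\infty$ and it and each of its derivatives grow at most polynomially.

\begin{definition}\label{def:network}
Fix $L\ge2$. For $x\in\R^{n_0}$ with $|x|\le1$, the \textbf{network} of width $n$ with activation $\sigma$ is
\[
z^{(1)}=W^{(1)}x+b^{(1)},\qquad
z^{(\ell)}=\frac{W^{(\ell)}y^{(\ell-1)}}{\sqrt n}+b^{(\ell)},\qquad
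f(x)=\frac{\langle a,y^{(L)}\rangle}{\sqrt n},
\]
where $2\le\ell\le L$ and $y^{(\ell)}=\sigma(z^{(\ell)})\in\R^n$. The entries of $W^{(2)},\dots,W^{(L)}\in\R^{n\times n}$ are the \textbf{hidden weights}.

A \textbf{training set} is a finite family $(\bar x_\beta,Y_\beta)_{\beta\le m}$ with $|\bar x_\beta|\le1$ and $|Y_\beta|\le\sqrt n$. We write $f_t$ for the network after $t$ steps of gradient descent on all parameters, with step size $\eta$, for the loss $\frac1{2m}\sum_\beta(f(\bar x_\beta)-Y_\beta)^2$.
\end{definition}

Labels of order $1$ give the lazy regime of \cite{JGH,COB}. For labels of order $\sqrt n$, the function $f_t/\sqrt n$ is a network trained in the feature-learning scaling of \cite{YH}. All intermediate scales are allowed.

\begin{assumption}\label{ass:weights}
The law $\mu$ has mean zero, variance one and finite moments of all orders. At initialization all parameters are independent. The hidden weights have law $\mu$. The entries of $W^{(1)}$, $a$ and the biases are centered, and their moments of each order are bounded independently of $n$ and $n_0$. The biases may be zero.
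\end{assumption}

We write $\tilde f_t$ for the network whose hidden weights are initialized with the law $\mathcal N(0,1)$ instead, everything else being unchanged. For $\bx=(x_1,\dots,x_d)$ we put $f_t(\bx)=(f_t(x_\nu))_{\nu\le d}$. For random vectors in $\R^d$ we use the distance
\[
\Wcal_*(U,V)=\inf\max_{\nu\le d}\bigl(\E|U_\nu-V_\nu|^2\bigr)^{1/2}\ \ge\ \frac{\Wcal_2(U,V)}{\sqrt d},
\]
where the infimum is over all couplings and $\Wcal_2$ is the $2$-Wasserstein distance.

\begin{theorem}\label{thm:network}
Let $\sigma$ be smooth, fix $L$, $t$ and $\eta$, and let \textbf{Assumption \ref{ass:weights}} hold. Assume that $t=0$ or that $\mu$ has third moment zero. Then, for every training set and all inputs $x_1,\dots,x_d$ in the unit ball with $d\le n^2$,
\[
\Wcal_*\bigl(f_t(\bx),\tilde f_t(\bx)\bigr)\le C\Bigl(\frac d{n^2}\Bigr)^{1/32}.
\]
The constant $C$ depends only on $\sigma,L,t,\eta$ and the moment bounds.
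\end{theorem}

The coupling depends on the inputs, and we have not optimized the exponent $1/32$. At initialization the regularity assumptions can be relaxed if one gives up the rate.

\begin{corollary}\label{cor:relu}
Let $\sigma$ be Lipschitz, for instance ReLU, and in \textbf{Assumption \ref{ass:weights}} let $\mu$ be any law with mean zero and variance one. If $L$ is fixed and $d=o(n^2)$, then $\Wcal_*(f_0(\bx),\tilde f_0(\bx))\to0$ as $n\to\infty$, uniformly in $n_0$ and in the inputs in the unit ball.
\end{corollary}

The next result shows that the range of $d$ is optimal, and that it goes far beyond the range of Gaussian approximation.

\begin{theorem}\label{thm:lower}
Let $L=2$ and $\sigma=\tanh$, let the biases be zero, and let $W^{(1)}$ and $a$ have standard Gaussian entries. Fix $\delta,\eps\in(0,1)$. The following statements hold for all large $n$.
\begin{enumerate}
\item[(i)] If $\mu$ is finitely supported and $\delta n^2\le d\le n^2$, there are $n_0$ and unit vectors $x_1,\dots,x_d$ such that $\Wcal_2(f_0(\bx),\tilde f_0(\bx))\ge c\sqrt d$, with $c=c(\delta,\mu)>0$.
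\item[(ii)] If $n^{1+\eps}\le d\le n^2$, there are $n_0$ and unit vectors $x_1,\dots,x_d$ such that $\Wcal_2(\tilde f_0(\bx),Z)\ge c\sqrt d$ for every Gaussian vector $Z$, with $c=c(\eps)>0$.
\end{enumerate}
\end{theorem}

For this network with binary weights, the supremum of $\Wcal_*(f_0(\bx),\tilde f_0(\bx))$ over all sets of $d$ inputs therefore tends to zero if and only if $d=o(n^2)$.

We now describe the general setting behind \textbf{Theorem \ref{thm:network}}. Fix an integer $S$, a finite set $\Phi$ of smooth functions $\phi:\R^k\to\R$ (where $k$ may depend on $\phi$), and constants $K_p\ge1$ that bound the $L^p$ norms of $\mu$ and of $\mathcal N(0,1)$. Let $X=(X^1,\dots,X^S)$ be $n\times n$ matrices and put $A_s=X^s/\sqrt n$. All other randomness is denoted by $\omega$ and is independent of $X$.

\begin{definition}\label{def:class}
Let $\Vcal_0$ be the set of vectors $v=v(\omega)\in\R^n$ whose entries have $L^p$ norm at most $K_p$ for every $p$. The set $\Vcal_{T+1}$ of \textbf{vectors of depth} $T+1$ consists of the following functions of $(\omega,X)$, where $v,v^1,v^2,\ldots\in\Vcal_T$:
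\begin{enumerate}
\item[(a)] $A_sv$ and $A_s^\top v$;
\item[(b)] $\phi(v^1,\dots,v^k)$, applied entrywise, with $\phi\in\Phi$;
\item[(c)] $Jv$, where $J$ is deterministic and its absolute row and column sums are at most one;
\item[(d)] $\sum_\beta\pi_\beta v^\beta$, with any finite number of terms and deterministic coefficients such that $\sum_\beta|\pi_\beta|\le2$.
\end{enumerate}
An \textbf{observable} of depth $T$ is a function $F=n^{-1/2}\sum_{l=1}^nv_l$ with $v\in\Vcal_T$.
\end{definition}

This is a variant of the tensor programs used in \cite{GY}. The difference is that we bound the depth and not the number of operations, so (d) can average over a data set of any size. Operation (c) includes averaging over neurons. The class contains networks with skip connections, recurrent networks run for a bounded time, and their backward passes. An observable is $\sqrt n$ times an average over neurons. Examples are the output of a network and $\sqrt n$ times an entry of its empirical kernel.

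\begin{theorem}\label{thm:general}
Let $X$ have i.i.d.\ entries with law $\mu$ as in \textbf{Assumption \ref{ass:weights}}, and let $G$ have i.i.d.\ standard Gaussian entries. Let $F=(F_1,\dots,F_d)$ be observables of depth $T$, with $d\le n^2$, and set $\mathfrak s=\E[F(X)|\omega]-\E[F(G)|\omega]$. Then
\[
\Wcal_*\bigl(F(X)-\mathfrak s,\,F(G)\bigr)\le C\Bigl(\frac d{n^2}\Bigr)^{1/32},
\]
where $C$ depends only on $S,\Phi,T$ and $(K_p)$. If $\mu$ has third moment zero, the same bound holds without the shift $\mathfrak s$.
\end{theorem}

In general the shift is needed. If $\one=(1,\dots,1)$ and $v$ is the entrywise cube of $A_1\one$, then $\mathfrak s$ equals the third moment of $\mu$.

The method also gives a high-dimensional form of the invariance principle of Rotar \cite{Rotar} and of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}. For sums of independent vectors, Wasserstein bounds with nearly optimal dependence on the dimension are due to \cite{Zhai,EMZ}.

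\begin{theorem}\label{thm:poly}
Let $X\in\R^N$ have i.i.d.\ entries with mean zero, variance one and finite fourth moment, and let $G\in\R^N$ be standard Gaussian. Let $P:\R^N\to\R^d$ be a multilinear polynomial of degree at most $D$, with $\E|P(G)|^2\le1$ and $\max_e\E|\partial_eP(G)|^2\le\tau$. Then
\[
\Wcal_2\bigl(P(X),P(G)\bigr)\le C(d\tau)^{1/12},
\]
where $C$ depends only on $D$ and $\E X_1^4$.
\end{theorem}

The condition $d\tau\to0$ cannot be weakened. Split $N=kd$ variables into $d$ groups of size $k$, and let $P$ list the sums over the groups, divided by $\sqrt N$. Then $d\tau=1/k$, and for every non-Gaussian law the distance is positive and independent of $d$.

\subsection{Frequently adopted notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, $|\cdot|_\infty$ is the maximum norm, and $\|h\|_p=(\E|h|^p)^{1/p}$. The entrywise product is $\odot$. We write $\E_\omega$ for the conditional expectation given $\omega$.
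\item $A\lesssim B$ means $A\le CB$, where $C$ depends only on the fixed parameters of the statement being proved.
\item The $Sn^2$ entries of $X$ are indexed by $e=(s,i,j)$. The symbols $\partial_e$ and $\nabla$ denote derivatives with respect to them, and $h^e$ is the function $h$ with $X_e$ set to zero.
\item A random $X$ is \textbf{admissible} if its entries are independent, independent of $\omega$, centered, of variance at most one, and satisfy $\|X_e\|_p\le K_p$ for all $p$. It is \textbf{standard} if in addition all variances equal one.
\item For a function $h\ge0$ of $(\omega,X)$, we write $h\prec\alpha$ if $\|h\|_p\le C_{p,\eps}n^\eps\alpha$ for all $p\ge1$, all $\eps>0$ and all admissible $X$. The constants are uniform in indices such as $e$, and over all vectors of a given depth. This relation is preserved by products, by averages, and by maxima over polynomially many indices.
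\end{itemize}
Multiplying one entry by $\theta\in[0,1]$ preserves admissibility. Hence the fundamental theorem of calculus and H\"older's inequality give
\begin{equation}\label{eq:increment}
|\partial_eh|\prec\alpha\quad\Longrightarrow\quad|h-h^e|\prec\alpha.
\end{equation}

\section{Idea of the proof}\label{sec:idea}

Divide the vector $F$ by $\sqrt d$. Each weight then moves it by about $1/n$. Gaussian smoothing of a $1$-Lipschitz test function on $\R^d$, to a fixed accuracy, produces third derivatives of order $d$. Exchanging the weights one at a time thus gives an error of order $n^2\cdot d\cdot n^{-3}=d/n$, which is useless for $d\ge n$.

For a \emph{linear} map of the weights there is a better tool. If each weight has effect $1/n$, the central limit theorem in $\Wcal_2$ holds as long as $d=o(n^2)$. To use it, we split the weights at random into $M$ blocks, where $M$ is a small power of $n^2/d$. A monomial of low degree rarely contains two variables of the same block. So, under the Gaussian law, $F$ is close to a polynomial $P$ that is affine in each block. We exchange the blocks of $P$ one after another, each time applying the linear theorem conditionally on the other blocks. At no stage does $P$ have to be approximately Gaussian.

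It remains to show that the same $P$ approximates $F$ under the law $\mu$, and under the intermediate laws. This concerns only the expectation of the scalar $|\nabla F-\nabla P|^2$. The classical Lindeberg principle applies to it with no loss in $d$.

Several ingredients are borrowed. The linear estimate uses the martingale embedding method of Eldan, Mikulincer and Zhai \cite{EMZ}. Exchanges over random blocks, with smooth test functions, appear in \cite{MZ,HKM}. Weights with an unusually large effect are handled by a forward and a backward martingale, in the spirit of \cite{LZ}. Derivative estimates of the kind proved in \textbf{Section \ref{sec:derivatives}} are at the heart of \cite{GKR,GY,CL,Han}.

\section{Lindeberg switching by blocks}\label{sec:blocks}

In this section the entries of $X$ are i.i.d.\ with mean zero, variance one and finite fourth moment, and $G$ is standard Gaussian.

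\begin{lemma}\label{lem:linear}
Let $V$ be a matrix with columns $v_e\in\R^d$ such that $|v_e|^2\le\lambda$. Then
\[
\Wcal_2(VX,VG)^2\lesssim\sqrt{d\lambda}\,|V|.
\]
\end{lemma}

\begin{proof}
By Skorokhod's embedding \cite[Theorem 37.6]{Bill}, we may write $X_e=\mathsf B_e(T_e)$, where the pairs $(\mathsf B_e,T_e)$ are i.i.d., $\mathsf B_e$ is a Brownian motion, and $T_e$ is a stopping time with $\E T_e=1$ and $\E T_e^2\le4\E X_e^4$. Let $q(u)=\Prob(T_e\ge u)$ and $D_u=\diag(1_{\{T_e\ge u\}})$. Let $\Pi$ be the orthogonal projection onto the row space of $V$. Then $V\Pi=V$ and $\tr\Pi\le d$.

Put $\Gamma_u=\Pi D_u\Pi$. By polar decomposition, $\Pi D_u=\Gamma_u^{1/2}O_u$, where $O_u$ is orthogonal and is a function of $D_u$. Thus $\mathsf B'=\int O_u\,d\mathsf B$ is a Brownian motion and $VX=\int_0^\infty V\Gamma_u^{1/2}d\mathsf B'$. Since $\int_0^\infty q=1$, the vector $\int_0^\infty\sqrt{q}\,V\,d\mathsf B'$ has the law of $VG$. Hence
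\[
\Wcal_2(VX,VG)^2\le\int_0^\infty\E\bigl|V\bigl(\Gamma_u^{1/2}-\sqrt{q(u)}\bigr)\bigr|^2du.
\]
For $g\ge0$ and $q>0$ we have $(\sqrt g-\sqrt q)^2\le\min\{g+q,(g-q)^2/q\}$. We apply this to the eigenvalues of $\Gamma_u$. The first bound shows that the integrand is at most $2q|V|^2\lesssim|V|^2/u^2$. The second shows, by independence of the $T_e$, that it is at most
\[
\frac1q\E|V(D_u-q)\Pi|^2=(1-q)\sum_e|v_e|^2\Pi_{ee}\le d\lambda.
\]
Where $q=0$ the integrand vanishes. Finally, $\int_0^\infty\min\{d\lambda,|V|^2/u^2\}\,du=2\sqrt{d\lambda}\,|V|$.
\end{proof}

Let $I_1,\dots,I_M$ be a partition of the variables. A multilinear polynomial is \textbf{block-affine} if each of its monomials contains at most one variable from each block. We denote by $Z^k$ a vector with independent entries, independent of $\omega$, which is distributed as $G$ on $I_1\cup\dots\cup I_k$ and as $X$ elsewhere.

\begin{proposition}\label{prop:blocks}
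Let $P$ be block-affine with values in $\R^d$, with coefficients that are square-integrable functions of $\omega$. For every $\lambda>0$,
\[
\Wcal_2\bigl(P(X),P(G)\bigr)\lesssim\bigl(M^3d\lambda\,\E|\nabla P(G)|^2\bigr)^{1/4}+\mathcal T^{1/2},
\]
where
\[
\mathcal T=\sum_{k=1}^M\sum_{e\in I_k}\E\Bigl[|\partial_eP(Z^k)|^2\,1_{\{|\partial_eP(Z^k)|^2>\lambda\}}\Bigr].
\]
\end{proposition}

\begin{proof}
We realize $(\omega,Z^k)_{k=0}^M$ as a Markov chain. In step $k$ we keep $\omega$ and the variables outside $I_k$, and we condition on them. The vectors $v_e=\partial_eP$, $e\in I_k$, are then deterministic. Call $e\in I_k$ light if $|v_e|^2\le\lambda$, and heavy otherwise.

We couple the old light variables $X_e$ with new Gaussian ones $G_e$ so that their sums against $v_e$ are optimally coupled. This can be done measurably, by \cite[Corollary 5.22]{Villani} and disintegration. The old heavy variables, the new heavy variables and the pair of light families are taken mutually independent. We sample the new block from its conditional law under this coupling, using fresh randomness. It is standard Gaussian whatever the values of the kept variables, so $(\omega,Z^k)$ has the required law.

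Since $P$ is affine in the block $I_k$,
\[
P(Z^k)-P(Z^{k-1})=\Delta_k+U_k-U'_k,
\]
where
\[
\Delta_k=\sum_{e\text{ light}}v_e(G_e-X_e),\qquad U_k=\sum_{e\text{ heavy}}v_eG_e,\qquad U'_k=\sum_{e\text{ heavy}}v_eX_e.
\]
Let $\mathcal I_k=\sum_{e\in I_k}\E|\partial_eP|^2$. By orthonormality of multilinear monomials, this number is the same under all the laws $Z^0,\dots,Z^M$. \textbf{Lemma \ref{lem:linear}} and Jensen's inequality give $\|\Delta_k\|_2\lesssim(d\lambda\mathcal I_k)^{1/4}$. By H\"older's inequality, $\sum_k\|\Delta_k\|_2$ is bounded by the first term in the statement.

The vector $U_k$ is a function of $(\omega,Z^k)$, and $\E[U_k|\omega,Z^{k-1}]=0$. By the Markov property, the $U_k$ are orthogonal in $L^2$. Similarly, $U_k'$ is a function of $(\omega,Z^{k-1})$, and $\E[U'_k|\omega,Z^k]=0$. The reversed chain is also Markov, so the $U_k'$ are orthogonal too. Therefore $\|\sum_kU_k\|_2^2=\|\sum_kU'_k\|_2^2=\mathcal T$.
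\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:poly}}]
We may assume $0<d\tau\le1$. Put $M=\lceil(d\tau)^{-1/6}\rceil$ and assign the variables to $M$ blocks independently and uniformly. A given monomial has two variables in one block with probability at most $D^2/M$. Hence, for some partition, deleting these monomials changes $P$ by at most $D/\sqrt M$ in $L^2$, under both laws.

The resulting polynomial $P'$ is block-affine, with $\E|\partial_eP'|^2\le\tau$ and $\E|\nabla P'|^2\le D$. By hypercontractivity \cite[Section 3]{MOO}, the $L^4$ and $L^2$ norms of a multilinear polynomial of degree at most $D$ in $Z^k$ are comparable, with a constant depending only on $D$ and $\E X_1^4$. This extends to vector values by Minkowski's inequality. So $\mathcal T\le\lambda^{-1}\sum_k\sum_{e\in I_k}\E|\partial_eP'(Z^k)|^4\lesssim\tau/\lambda$. With $\lambda=M\tau$, \textbf{Proposition \ref{prop:blocks}} gives a total error of order $(M^4d\tau)^{1/4}+M^{-1/2}\lesssim(d\tau)^{1/12}$.
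\end{proof}

\section{Derivative estimates}\label{sec:derivatives}

We work in the setting of \textbf{Definition \ref{def:class}}. For a vector $v$, let $D^kv$ be the $n\times Sn^2$ matrix whose columns are the vectors $\partial_e^kv$. The operator norm of $D^3v$ captures the cancellation that is needed when $\mu$ is skewed.

\begin{lemma}\label{lem:soft}
For $v\in\Vcal_T$ and $1\le k\le4$,
\[
|v|_\infty\prec1,\qquad|\partial_e^kv|\prec n^{-k/2},\qquad\|D^kv\|_\op\prec n^{(1-k)/2}.
\]
\end{lemma}

\begin{proof}
We use induction on the depth. The claim is clear on $\Vcal_0$. It is preserved by (d), and also by (c), because $J$ is a contraction on every $\ell^p$.

Let $v=\phi(v^1,v^2,\dots)$. By the chain rule, $D^kv$ is a sum of boundedly many terms
\[
\diag(g)\,\bigl(D^{k_1}v^{r_1}\odot\dots\odot D^{k_m}v^{r_m}\bigr),\qquad k_i\ge1,\quad k_1+\dots+k_m=k,
\]
where $g$ is a derivative of $\phi$ evaluated at $(v^1,v^2,\dots)$, so that $|g|_\infty\prec1$. The bound on the columns follows. For the operator norm we use Schur's inequality
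\[
\|B\odot B'\|_\op\le\|B\|_\op\max_e|B'_{\cdot e}|,
\]
which follows from $|\sum_{l,e}u_lB_{le}B'_{le}c_e|^2\le\sum_{l,e}u_l^2B_{le}^2\sum_{l,e}c_e^2(B'_{le})^2$. It gives the bound $n^{(1-k_1)/2}n^{-(k-k_1)/2}=n^{(1-k)/2}$.

Now let $v=A_su$; the transpose is treated in the same way. We use the standard estimate $\|A_s\|_\op\prec1$, a consequence of symmetrization and the noncommutative Khintchine inequality. For $e=(s,i,j)$,
\[
\partial_e^kv=A_s\partial_e^ku+\frac k{\sqrt n}(\partial_e^{k-1}u_j)\,\mathbf e_i,
\]
where $\mathbf e_i$ is a basis vector. For entries of the other matrices the second term is absent. That term has size $\prec n^{-k/2}$. The matrix that it defines has rows with disjoint supports of size $n$, so its operator norm is $\prec n^{(1-k)/2}$. This proves both derivative bounds.

To bound $v_i$, let $\E_i$ denote integration over row $i$ of $X^s$. Revealing that row entry by entry writes $v_i-\E_iv_i$ as a sum of $n$ martingale differences. Each has $L^p$ norm at most $2\|v_i-v_i^e\|_p$, and $|v_i-v_i^e|\prec n^{-1/2}$ by \eqref{eq:increment}. Burkholder's inequality gives $|v_i-\E_iv_i|\prec1$. Finally, since the entries are centered,
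\[
|\E_iv_i|=\frac1{\sqrt n}\Bigl|\sum_j\E_i\bigl[X^s_{ij}\bigl(u_j-u_j^{(s,i,j)}\bigr)\bigr]\Bigr|\prec1,
\]
again by \eqref{eq:increment}.
\end{proof}

We use the classical Lindeberg principle in a form that keeps the third-order terms together.

\begin{lemma}\label{lem:lindeberg}
Let $X$ be standard and $m_e=\E X_e^3$. Let $h(\omega,\cdot)$ be smooth with values in a Euclidean space, and let $r\in\{1,2\}$. Then
\[
\|\E_\omega h(X)-\E_\omega h(G)\|_r\lesssim\sup\Bigl\|\sum_em_e\partial_e^3h\Bigr\|_r+\sum_e\sup\|\partial_e^4h\|_{3r/2},
\]
where the suprema are over admissible laws. In particular, for $v\in\Vcal_T$ and $\eps>0$,
\begin{equation}\label{eq:mean}
\|\E_\omega v(X)-\E_\omega v(G)\|_2\le C_\eps n^\eps.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_e$ be the law of $X_e$ and $\gamma=\mathcal N(0,1)$. For $u\in[0,1]$, let $X(u)$ have independent entries with laws $u\mu_e+(1-u)\gamma$; it is admissible. The derivative of $\E_\omega h(X(u))$ in $u$ is
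\[
\sum_e\E_\omega\int h\bigl(X(u)\text{ with entry $e$ replaced by }w\bigr)\,(\mu_e-\gamma)(dw).
\]
Expand in $w$ around zero to third order. The first two moments match, so the only polynomial term left is $\frac16m_e(\partial_e^3h)^e$. Replace $(\partial_e^3h)^e$ by $\partial_e^3h$, using the fundamental theorem of calculus. Each remainder is an average over $\theta\in[0,1]$ of $\partial_e^4h$, evaluated at an admissible array with entry $\theta w$ in position $e$, times a factor $O(|w|+|w|^4)$. Here $w$ has law $\mu_e$, $\gamma$ or their mixture. H\"older's inequality proves the first claim.

For $h=v$, \textbf{Lemma \ref{lem:soft}} gives $|\sum_em_e\partial_e^3v|\lesssim n\|D^3v\|_\op\prec1$ and $|\partial_e^4v|\prec n^{-2}$. This proves \eqref{eq:mean}.
\end{proof}

To reach all $d=o(n^2)$, we must remove the factor $n^\eps$ from some of the bounds. By induction on the depth, the derivative of $v\in\Vcal_T$ in a direction $H=(H^1,\dots,H^S)$ has the form
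\begin{equation}\label{eq:chain}
dv[H]=\frac1{\sqrt n}\sum_\beta\pi_\beta\,B_\beta H_\beta\,q_\beta,\qquad\sum_\beta|\pi_\beta|\lesssim1.
\end{equation}
Here the $\pi_\beta$ are deterministic, $H_\beta$ is some $H^s$ or its transpose, and $q_\beta\in\Vcal_{T-1}$. The matrix $B_\beta$ is a product of at most $T$ factors. Each factor is $A_s$, $A_s^\top$, a matrix $J$ as in (c), or $\diag(\partial_r\phi(v^1,\dots,v^k))$ with $v^i\in\Vcal_{T-1}$.

\begin{lemma}\label{lem:sharp}
For $v\in\Vcal_T$, $p\ge2$ and every standard $X$,
\[
\frac1n\sum_l\E|v_l(X)|^p\le C_p,\qquad\frac1n\sum_l\E|\nabla v_l(G)|^p\le C_p.
\]
\end{lemma}

\begin{proof}
First let $X=G$, and suppose that the first bound holds on $\Vcal_{T-1}$ for all $p$. The norms $\|A_s\|_\op$ have bounded moments, and so do the normalized Schatten norms of the diagonal factors in \eqref{eq:chain}. By H\"older's inequality for Schatten norms, $\frac1n\tr(B_\beta B_\beta^\top)^{p/2}$ has bounded moments of all orders. Since
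\[
|\nabla v_l|\le\sum_\beta|\pi_\beta|\,\bigl((B_\beta B_\beta^\top)_{ll}\bigr)^{1/2}\frac{|q_\beta|}{\sqrt n},\qquad
\sum_l\bigl((BB^\top)_{ll}\bigr)^{p/2}\le\tr(BB^\top)^{p/2},
\]
the second bound holds on $\Vcal_T$.

The first bound is clearly preserved by (b), (c) and (d). Let $v=A_su$ with $u\in\Vcal_{T-1}$; the transpose is analogous. The Gaussian Poincar\'e inequality in $L^p$ \cite{Pisier} gives $\|v_i-\E_\omega v_i\|_p\le C_p\|\nabla v_i\|_p$. Gaussian integration by parts gives
\[
\E_\omega v_i=\E_\omega\Bigl[\frac1{\sqrt n}\sum_j\partial_{(s,i,j)}u_j\Bigr].
\]
By \eqref{eq:chain} for $u$, the bracket is a combination, with coefficients $\pi_\beta$, of terms $\frac1n(B_\beta^\top q_\beta)_i$ and $\frac1n\tr(B_\beta)(q_\beta)_i$. Both are bounded in absolute value by
\[
\frac{|B_\beta|}{\sqrt n}\Bigl(\frac{|q_\beta|}{\sqrt n}+|(q_\beta)_i|\Bigr),
\]
whose $p$-th moment, averaged over $i$, is bounded. This completes the induction.

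For a general standard $X$ and even $p$, add $x\mapsto x^p$ to $\Phi$ and apply \eqref{eq:mean} to the vector $(v_l^p)_l$. The two values of $\frac1n\sum_l\E v_l^p$ differ by $O(n^{\eps-1/2})$.
\end{proof}

\begin{proposition}\label{prop:observable}
Let $F$ be an observable of depth $T$. For $1\le k\le4$ and deterministic coefficients $|c_e|\lesssim1$,
\begin{equation}\label{eq:Fsoft}
|\nabla F|\prec1,\qquad|\partial_e^kF|+|\partial_e^k\nabla F|\prec n^{-(k+1)/2},\qquad\Bigl|\sum_ec_e\partial_e^3\nabla F\Bigr|\prec n^{-1/2}.
\end{equation}
Moreover, for every standard $X$,
\begin{equation}\label{eq:Fsharp}
\sum_e\E|\partial_eF(X)|^4\lesssim n^{-2},\qquad\E|\nabla F(G)|^2+\E|\nabla^2F(G)|^2\lesssim1.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:chain}, $dF[H]=\frac1n\sum_\beta\pi_\beta\langle B_\beta^\top\one,H_\beta q_\beta\rangle$. If we add the functions $(u,v)\mapsto u\,\partial_r\phi(v)$ to $\Phi$, then $B_\beta^\top\one\in\Vcal_{2T}$. So the gradient of $F$ with respect to each $X^s$ is a combination, with coefficients of bounded total mass, of matrices
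\[
\tfrac1n\,uq^\top,\qquad u,q\in\Vcal_{2T}.
\]
All the claims are norm bounds on $\nabla F$ and its derivatives, so it suffices to consider one such matrix.

\textbf{Lemma \ref{lem:soft}} gives $|u|,|q|\prec\sqrt n$. Leibniz's rule then gives
\[
\tfrac1n|\partial_e^{k-1}(u_iq_j)|+\tfrac1n|\partial_e^k(uq^\top)|\prec n^{-(k+1)/2}.
\]
Next, $\sum_ec_e\partial_e^3(uq^\top)$ is the sum of $(D^3u\,c)q^\top$, of $3D^2u\,\diag(c)(D^1q)^\top$, and of two symmetric terms. The first has Euclidean norm $\prec n^{-1}\cdot n\cdot\sqrt n$. The second is an $n\times n$ matrix of operator norm $\prec n^{-1/2}$, so its Euclidean norm is $\prec1$. Dividing by $n$ proves \eqref{eq:Fsoft}.

By \textbf{Lemma \ref{lem:sharp}} and H\"older's inequality,
\[
\frac1{n^4}\sum_{i,j}\E u_i^4q_j^4\lesssim n^{-2},\qquad
\frac1{n^2}\sum_{i,j}\E\bigl[u_i^2q_j^2+|\nabla u_i|^2q_j^2+u_i^2|\nabla q_j|^2\bigr]\lesssim1.
\]
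This proves \eqref{eq:Fsharp}.
\end{proof}

\section{Proof of \textbf{Theorem \ref{thm:general}} and \textbf{Theorem \ref{thm:network}}}\label{sec:main}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:general}}]
The couplings of two square-integrable laws on $\R^d$ form a convex, weakly compact set, on which $\E|U_\nu-V_\nu|^2$ is affine and continuous. By the minimax theorem,
\[
\Wcal_*(U,V)^2=\max_\rho\ \min_{\text{couplings}}\sum_\nu\rho_\nu\E|U_\nu-V_\nu|^2,
\]
where $\rho$ ranges over probability vectors. We fix $\rho$ and replace $F$ by $(\sqrt{\rho_\nu}F_\nu)_\nu$, and $\mathfrak s$ accordingly. By Jensen's inequality, \eqref{eq:Fsoft} and \eqref{eq:Fsharp} hold for this vector-valued $F$, with constants independent of $d$ and $\rho$. Put
\[
M=\bigl\lfloor(n^2/d)^{1/8}\bigr\rfloor,\qquad\delta=n^{-3/8}.
\]
Since $M\le n^{1/4}$, we have $M\delta\le M^{-1/2}$. It suffices to prove that
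\begin{equation}\label{eq:goal}
\Wcal_2\bigl(F(X)-\mathfrak s,F(G)\bigr)\lesssim M^{-1/4}.
\end{equation}

\smallskip\noindent\emph{Step 1: a block-affine approximation under the Gaussian law.}
Expand $F=\sum_\alpha c_\alpha(\omega)h_\alpha$ in orthonormal Hermite polynomials of the entries. Write $w_\alpha=\E|c_\alpha|^2$ and $|\alpha|=\sum_e\alpha_e$. By \eqref{eq:Fsharp},
\[
\sum_\alpha|\alpha|^2w_\alpha=\E|\nabla F(G)|^2+\E|\nabla^2F(G)|^2\lesssim1.
\]
The indices with some $\alpha_e\ge2$ have total mass at most $\sum_e\E|\partial_e^2F(G)|^2\lesssim\delta^2$, by \eqref{eq:Fsoft}. By the Cauchy--Schwarz inequality, they contribute $O(\delta)$ to $\sum_\alpha|\alpha|w_\alpha$.

For the remaining indices, $h_\alpha$ is a multilinear monomial. If the entries are assigned to $M$ blocks independently and uniformly, it has two variables in one block with probability at most $\min\{1,|\alpha|^2/M\}\le|\alpha|/\sqrt M$. So we can fix a partition for which these monomials contribute $O(M^{-1/2})$ to $\sum_\alpha|\alpha|w_\alpha$.

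Let $P$ be the expansion with both kinds of terms deleted, and put $R=F-P$. Then $P$ is block-affine, and
\begin{equation}\label{eq:gaussR}
\E|\nabla R(G)|^2\lesssim M^{-1/2}.
\end{equation}
Under any admissible law, multilinear monomials are orthogonal and have norm at most one. Hence $\|\nabla P\|_2$ and each $\|\partial_e\nabla P\|_2$ are at most their Gaussian values. These satisfy $\E|\nabla P(G)|^2+\E|\nabla^2P(G)|^2\lesssim1$.

\smallskip\noindent\emph{Step 2: transfer to other laws.}
For a set $I$ of entries, let $Q=(\partial_{e}R)_{e\in I}$ and $\Psi_I=|Q|^2$. We claim that for every standard $X'$,
\begin{equation}\label{eq:transfer}
|\E\Psi_I(X')-\E\Psi_I(G)|\lesssim\delta.
\end{equation}
We have
\begin{align*}
\partial_e^3\Psi_I&=2\langle\partial_e^3Q,Q\rangle+6\langle\partial_e^2Q,\partial_eQ\rangle,\\
\partial_e^4\Psi_I&=2\langle\partial_e^4Q,Q\rangle+8\langle\partial_e^3Q,\partial_eQ\rangle+6|\partial_e^2Q|^2.
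\end{align*}
Since $P$ is multilinear, $\partial_e^kQ$ is a coordinate projection of $\partial_e^k\nabla F$ when $k\ge2$, so \eqref{eq:Fsoft} applies to it. For the other factors, Step 1 and \eqref{eq:Fsoft} give
\[
\sup\|Q\|_2\le C_\eps n^\eps,\qquad\sum_e\sup\|\partial_eQ\|_2\le C_\eps n^{1+\eps},
\]
where the suprema are over admissible laws.

Apply \textbf{Lemma \ref{lem:lindeberg}} with $r=1$. In each product we place $Q$ or $\partial_eQ$ in $L^2$ and the other factor in $L^6$. Up to an arbitrarily small power of $n$, the two third-order terms contribute $n^{-1/2}$ and $n^{-3/2}\cdot n$. The three fourth-order terms contribute $n^2\cdot n^{-5/2}$, $n^{-2}\cdot n$ and $n^2\cdot n^{-3}$. This proves \eqref{eq:transfer}.

\smallskip\noindent\emph{Step 3: the remainder is small.}
We have $|\partial_e^2R|=|\partial_e^2F|\prec n^{-3/2}$. Two applications of \eqref{eq:increment} give
\[
|\partial_eR-(\partial_eR)^e|+|R-R^e-X_e(\partial_eR)^e|\prec n^{-3/2}.
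\]
The entry $X_e$ is independent of $(\partial_eR)^e$. So the Efron--Stein inequality, applied conditionally on $\omega$, together with \eqref{eq:gaussR} and \eqref{eq:transfer}, yields
\[
\E|R(X)-\E_\omega R(X)|^2\le\sum_e\E|R(X)-R^e(X)|^2\lesssim\E|\nabla R(X)|^2+\delta^2\lesssim M^{-1/2}.
\]
The same holds with $G$ in place of $X$. Now $\E_\omega P(X)=c_0=\E_\omega F(G)$, so $\E_\omega R(X)=\mathfrak s$ and $\E_\omega R(G)=0$. Therefore
\begin{equation}\label{eq:remainder}
\|F(X)-\mathfrak s-P(X)\|_2+\|F(G)-P(G)\|_2\lesssim M^{-1/4}.
\end{equation}

\smallskip\noindent\emph{Step 4: switching the blocks.}
Since $\partial_eP=\partial_eF-\partial_eR$, distinguishing which of the two terms is larger gives
\[
|\partial_eP|^2\,1_{\{|\partial_eP|^2>\lambda\}}\le4|\partial_eR|^2+\frac{16}\lambda|\partial_eF|^4.
\]
Each $Z^k$ is standard. By \eqref{eq:transfer}, \eqref{eq:Fsharp} and \eqref{eq:gaussR},
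\[
\mathcal T\lesssim\sum_{k=1}^M\Bigl(\E\Psi_{I_k}(G)+\delta+\frac1{\lambda n^2}\Bigr)\lesssim M^{-1/2}+\frac M{\lambda n^2}.
\]
Take $\lambda=M^{3/2}/n^2$. Since $d/n^2\le M^{-8}$, \textbf{Proposition \ref{prop:blocks}} gives
\[
\Wcal_2\bigl(P(X),P(G)\bigr)\lesssim\bigl(M^{9/2}d/n^2\bigr)^{1/4}+M^{-1/4}\lesssim M^{-1/4}.
\]
Together with \eqref{eq:remainder}, this proves \eqref{eq:goal}.

Finally, suppose that $\mu$ has third moment zero. \textbf{Lemma \ref{lem:lindeberg}} with $r=2$ and the bound $|\partial_e^4F|\prec n^{-5/2}$ give $\|\mathfrak s\|_2\lesssim\delta$. So the shift can be dropped.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:network}}]
Let $X$ be the initial hidden weights and $\omega$ the other initial parameters. Let $\Phi$ consist of $\sigma$, $\sigma'$ and the product of two numbers, and put $J=\frac1n\one\one^\top$. By the Marcinkiewicz--Zygmund inequality, we can choose $K_p$, independently of $n_0$, so that the initial vectors $a$, $b^{(\ell)}$ and $W^{(1)}x$, $|x|\le1$, lie in $\Vcal_0$.

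We show by induction on the number of steps that two properties hold. First, the current vectors $a$, $b^{(\ell)}$ and $W^{(1)}x$ have bounded depth. Second, the current matrices $n^{-1/2}W^{(\ell)}$, $\ell\ge2$, and their transposes send vectors of bounded depth to vectors of bounded depth. The bounds will not depend on $n$, $n_0$ or the data. Both properties hold at initialization.

If they hold at some step, then $z^{(\ell)}(x)$ and $y^{(\ell)}(x)$ have bounded depth. So do the backward vectors $g^{(\ell)}=\sqrt n\,\partial f/\partial z^{(\ell)}$, because
\[
g^{(L)}=a\odot\sigma'(z^{(L)}),\qquad g^{(\ell-1)}=\sigma'(z^{(\ell-1)})\odot n^{-1/2}(W^{(\ell)})^\top g^{(\ell)}.
\]
Let a subscript $\beta$ denote evaluation at $\bar x_\beta$. Since $|Y_\beta|\le\sqrt n$, the vector
\[
r_\beta=\frac{f(\bar x_\beta)-Y_\beta}{\sqrt n}\,\one=J\bigl(a\odot y^{(L)}_\beta\bigr)-\frac{Y_\beta}{\sqrt n}\,\one
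\]
has bounded depth as well. The increments in one gradient step satisfy
\begin{gather*}
\Delta a=-\frac\eta m\sum_\beta r_\beta\odot y_\beta^{(L)},\qquad
\Delta b^{(\ell)}=-\frac\eta m\sum_\beta r_\beta\odot g_\beta^{(\ell)},\\
\Delta W^{(1)}x=-\frac\eta m\sum_\beta\langle\bar x_\beta,x\rangle\,r_\beta\odot g_\beta^{(1)},\qquad
\frac{\Delta W^{(\ell)}v}{\sqrt n}=-\frac\eta m\sum_\beta r_\beta\odot g_\beta^{(\ell)}\odot J\bigl(y_\beta^{(\ell-1)}\odot v\bigr).
\end{gather*}
For the transpose, $g_\beta^{(\ell)}$ and $y_\beta^{(\ell-1)}$ exchange roles. Each average over $\beta$ is a single operation of type (d), so the induction is complete.

It follows that $f_t(x)=n^{-1/2}\sum_l(a\odot y^{(L)}(x))_l$ is an observable whose depth depends only on $L$, $t$ and $\eta$. If $\mu$ has third moment zero, \textbf{Theorem \ref{thm:general}} concludes the proof.

If $t=0$, the shift at $x$ is $n^{-1/2}\langle a,\E_\omega y^{(L)}(X)-\E_\omega y^{(L)}(G)\rangle$. The second vector is independent of $a$, whose entries are independent and centered. By \eqref{eq:mean}, the shift has $L^2$ norm $O(n^{-3/8})$, which is $O((d/n^2)^{1/32})$.
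\end{proof}

\begin{proof}[Proof of \textbf{Corollary \ref{cor:relu}}]
Fix $\eps\in(0,1)$. Replace $\sigma$ by a mollification that is uniformly within $\eps$ of it; this does not increase the Lipschitz constant. Replace each hidden weight with law $\mu$ by a bounded function of it with mean zero and variance one, within $\eps$ in $L^2$.

The weights of a layer are centered and independent of its input. By induction over the layers, each preactivation and the output therefore change by at most $C\eps$ in $L^2$, with $C$ independent of $n$, $n_0$, $x$ and $\eps$. Apply \textbf{Theorem \ref{thm:network}} to the modified networks, let $n\to\infty$, and then let $\eps\to0$.
\end{proof}

\section{Proof of \textbf{Theorem \ref{thm:lower}}}\label{sec:lower}

Let $w_i$ be the rows of the Gaussian matrix $W^{(2)}$, and write
\[
y(x)=\sigma(W^{(1)}x),\qquad z_i(x)=\frac{\langle w_i,y(x)\rangle}{\sqrt n},\qquad\tilde f(x)=\frac1{\sqrt n}\sum_ia_i\sigma(z_i(x)).
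\]
We identify a function of $x$ with the vector of its values at the $d$ inputs. In both parts, $n_0$ is a fixed positive power of $n$, rounded up. For large $n$ we can then choose $d\le n^2$ unit vectors with
\[
|\langle x,x'\rangle|\le n_0^{-2/5}\qquad\text{for }x\ne x'.
\]
Indeed, a pair of independent uniform unit vectors violates this with probability at most $2\exp(-n_0^{1/5}/2)$.

Let $g\sim\mathcal N(0,1)$, let $\mathrm{He}_k$ be the monic Hermite polynomial, and put $c_k=\E\sigma^{(k)}(g)$. For a fixed $k$, chosen below, we introduce companion features
\[
\psi(x)=\mathrm{He}_k(W^{(1)}x),\qquad\zeta_i(x)=\frac{\langle w_i,\psi(x)\rangle}{\sqrt n},\qquad r(x,x')=\frac{\langle\psi(x),y(x')\rangle}n.
\]
Given $W^{(1)}$, the pair $(\zeta_i(x),z_i(x'))$ is centered Gaussian with covariance $r(x,x')$. Since $r$ is an average of $n$ i.i.d.\ variables,
\begin{equation}\label{eq:r}
\bigl\|r(x,x')-c_k\langle x,x'\rangle^k\bigr\|_p\le C_pn^{-1/2}.
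\end{equation}
Similarly, $q(x)=|y(x)|^2/n$ converges in probability to $q_*=\E\sigma(g)^2>0$, and $\varsigma(x)=|\psi(x)|^2/n$ has bounded moments. Their laws do not depend on $x$.

We denote Shannon entropy by $\mathsf H$ and mutual information by $\mathsf I$. A random variable of bounded variance, rounded to $n^{-3}\mathbb Z$, has entropy $O(\log n)$.

\begin{proof}[Proof of (i)]
We show that the Gaussian network carries more information than the discrete one can contain. Take $n_0=\lceil\sqrt n\rceil$ and $k=3$. By \eqref{eq:r}, $\|r(x,x')\|_p\le C_pn^{-1/2}$ for $x\neq x'$. For $q>0$, set
\[
\kappa(q)=\E\sigma'''(\sqrt q\,g)=q^{-1}\operatorname{Cov}\bigl(g^2,\sigma'(\sqrt q\,g)\bigr).
\]
This is negative, because $\sigma'$ is a strictly decreasing function of the absolute value of its argument. Note that $c_3=\kappa(1)$.

Define $U_{ij}(x)=\frac1na_i(\zeta_i(x)^2-\varsigma(x))\psi_j(x)$ and
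\begin{align*}
\ell(x)&=\sum_{i,j}\Bigl(w_{ij}U_{ij}(x)-\frac{\partial U_{ij}(x)}{\partial w_{ij}}\Bigr)=\frac1{\sqrt n}\sum_ia_i\bigl(\zeta_i(x)^3-3\varsigma(x)\zeta_i(x)\bigr),\\
\Theta(x,x')&=\sum_{i,j}U_{ij}(x)\frac{\partial\tilde f(x')}{\partial w_{ij}}=\frac{r(x,x')}n\sum_ia_i^2\bigl(\zeta_i(x)^2-\varsigma(x)\bigr)\sigma'(z_i(x')).
\end{align*}
Then $\E|\ell|^2\lesssim d$. Given $W^{(1)}$, the terms of the last sum are i.i.d., with mean $r(x,x')^2\kappa(q(x'))$ and variance $O(\varsigma(x)^2)$. Hence
\[
\E\Theta(x,x)\to\kappa(1)^3\kappa(q_*)>0,\qquad\E\Theta(x,x)^2\lesssim1,\qquad\E\Theta(x,x')^2\lesssim n^{-2}\quad(x\ne x').
\]
Since $d\le n^2$, we obtain $\E\tr\Theta\gtrsim d$ and $\E|\Theta|^2\lesssim d$.

We now argue as in the van Trees inequality \cite{GL}. Let $\xi$ be an independent standard Gaussian vector in $\R^d$, let $u>0$, and let $h:\R^d\to\R^d$ be smooth with compact support. Integrating by parts in $W^{(2)}$ and in $\xi$, the terms containing $\nabla h$ cancel, and
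\[
\E\bigl\langle\tilde f-h(\tilde f+u\xi),\ \ell-u^{-1}\Theta\xi\bigr\rangle=\E\tr\Theta.
\]
By the Cauchy--Schwarz inequality and the density of such $h$ in $L^2$,
\[
\mathrm{mmse}(u):=\E\bigl|\tilde f-\E[\tilde f\,|\,\tilde f+u\xi]\bigr|^2\ge c_0u^2d\qquad(0<u\le1),
\]
with an absolute constant $c_0>0$. The formula of Guo, Shamai and Verd\'u \cite{GSV} gives
\begin{equation}\label{eq:infolower}
\mathsf I(\tilde f;\tilde f+u\xi)=\int_u^\infty\mathrm{mmse}(s)\,\frac{ds}{s^3}\ge c_0\,d\log(1/u).
\end{equation}

Now let $f$ be the network with hidden weights of law $\mu$. Let $\hat f$ be obtained from it by rounding $W^{(1)}$ and $a$ to $n^{-3}\mathbb Z$. Since $\sigma$ and the hidden weights are bounded and $\sigma$ is Lipschitz, $\E|f-\hat f|^2=o(d)$. Moreover,
\[
\mathsf H(\hat f)\le n^2\log|\operatorname{supp}\mu|+O(n^{3/2}\log n)\le C_\mu n^2.
\]
Take any coupling of $\hat f$ and $\tilde f$, with $\xi$ independent of both. The chain rule and the capacity bound for the Gaussian channel give
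\[
\mathsf I(\tilde f;\tilde f+u\xi)\le\mathsf H(\hat f)+\mathsf I(\tilde f;\tilde f+u\xi\,|\,\hat f)\le C_\mu n^2+\frac{\E|\tilde f-\hat f|^2}{2u^2}.
\]
Choose $u$ such that $c_0\delta\log(1/u)=C_\mu+1$. Comparing with \eqref{eq:infolower}, we find $\E|\tilde f-\hat f|^2\ge2u^2n^2\ge2u^2d$. So $\Wcal_2(f,\tilde f)\ge u\sqrt d$ for large $n$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $n_0=\lceil n^{\eps/2}\rceil$. Since $\sigma$ is not a polynomial, we can fix $k\ge10/\eps$ with $c_k\ne0$. Then $|\langle x,x'\rangle|^k\le n^{-2}$ for $x\ne x'$. This time let
\[
\ell(x)=\frac1{\sqrt n}\sum_ia_i\zeta_i(x)=\frac{\langle v,\psi(x)\rangle}{\sqrt n},\qquad v=\frac{(W^{(2)})^\top a}{\sqrt n}.
\]
We have $\E\ell(x)\ell(x')=k!\langle x,x'\rangle^k$, so $\|\E\ell\ell^\top\|_\op\le2\,k!$. Also,
\[
\E\tilde f(x)\ell(x)=\E\bigl[r(x,x)\sigma'(z_1(x))\bigr]\longrightarrow c_k\E\sigma'(\sqrt{q_*}\,g)\ne0,
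\]
so $|\E\langle\tilde f,\ell\rangle|\gtrsim d$. Rounding $v$ and $W^{(1)}$ to $n^{-3}\mathbb Z$ gives a vector $\hat\ell$ with $\E|\ell-\hat\ell|^2=o(d)$ and $\mathsf H(\hat\ell)\lesssim n^{1+\eps/2}\log n$.

Let $Z$ be a Gaussian vector coupled with $\tilde f$. By gluing, we may define it on the same space as all the parameters. We may assume $\E|Z|^2\le4d$, since otherwise $\E|\tilde f|^2\le d$ gives $\|Z-\tilde f\|_2\ge\sqrt d$.

Put $\Lambda=n^{\eps/4}$ and write $Z=Z'+Z''$, where $Z''$ is the projection of $Z-\E Z$ onto the eigenspaces of its covariance with eigenvalues at most $\Lambda$. Then $Z'$ lies in a deterministic subspace of dimension at most $1+4d/\Lambda$. Hence
\[
|\E\langle Z',\ell\rangle|\le\sqrt{4d}\,\sqrt{2\,k!\,(1+4d/\Lambda)}=o(d).
\]
For any event $E$ of positive probability, the Gaussian moment generating function and Jensen's inequality give $|\E[Z''|E]|^2\le2\Lambda\log(1/\Prob(E))$. Therefore
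\[
\E\bigl|\E[Z''|\hat\ell\,]\bigr|^2\le2\Lambda\,\mathsf H(\hat\ell)=o(d).
\]
It follows that $\E\langle Z'',\hat\ell\rangle=o(d)$, and hence that $\E\langle Z,\ell\rangle=o(d)$, uniformly in $Z$ and in the coupling. Thus $|\E\langle\tilde f-Z,\ell\rangle|\gtrsim d$. Since $\E|\ell|^2=k!\,d$, the Cauchy--Schwarz inequality gives $\E|\tilde f-Z|^2\gtrsim d$.
\end{proof}

\end{document}
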